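\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Actuator Scheduling for Linear Systems:\\ The Exact Gap of the Convex Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter concerns finite horizon linear-quadratic control when only one of several actuators can be driven at each time. Jiao, Maity, Baras and Hirche round a convex relaxation of this problem and bound the loss by an additive term that involves the unknown optimal schedule. We give a deterministic rounding algorithm with a multiplicative bound. The factor depends only on the horizon $T$ and on two numbers read off the relaxed solution: an average actuator load $\tau$, and the share $q$ of the cost-to-go supplied by the current state weight. Over systems of unrestricted dimension, this factor equals the worst-case gap of the relaxation for every $T$, $\tau$ and $q$. It stays bounded as $T$ grows exactly when $\tau<(1+\sqrt q)/(1-\sqrt q)$. For $\tau<1$ it is at most $1/(1-\tau)$, and no polynomial-time algorithm has a better guarantee in terms of $\tau$ alone unless $\mathrm P=\mathrm{NP}$. We also discuss multiple actuators and actuation costs.
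\end{abstract}

\section{Introduction}\label{sec_intro}

The channel of a networked control system can often serve only a few devices at once. One must then decide which sensor reports, or which actuator is driven, at each time. The number of schedules is exponential in the horizon, so fast algorithms with performance certificates are of interest.

On the sensing side, known methods include stochastic selection \cite{gupta}, tree pruning \cite{vitus}, mixed integer programming \cite{dutta} and tracking of a relaxed covariance \cite{maity}. For independent continuous-time systems, arbitrarily fast switching approaches the value of a convex relaxation \cite{leny}. For Poisson measurement times, \cite{choe} encloses the mean error covariance between the solutions of a relaxed and an averaged Riccati equation, without bounding their ratio. The selection of a fixed sensor set admits no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ \cite{ye}.

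On the actuation side, sparse schedules that approximate the controllability Gramian are constructed in \cite{siami}. For a quadratic cost, greedy scheduling secures a system-dependent fraction of the best possible improvement over the unactuated plant \cite{chamon}. The remaining error is thus measured against the open-loop cost, which can grow exponentially with the horizon. A recent survey is \cite{survey}.

The closest work is that of Jiao, Maity, Baras and Hirche \cite{jiao}. They relax the problem to a semidefinite program and track its solution in Frobenius norm. Their main theorem bounds the excess cost by an additive term. That term is expressed through the optimal schedule, which is unknown, and it contains geometric sums whose length grows with the horizon. It does not tell us how large the gap of the relaxation can be, or when rounding loses only a constant factor.

This letter answers both questions in terms of two parameters $\tau$ and $q$ of the relaxed solution, defined in \eqref{eq_adm}. Our contributions are as follows.
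(i) We give a deterministic algorithm whose cost, on every instance, is at most an explicit factor $\rho_T(\tau,q)$ times the relaxed optimum (Theorem~\ref{thm_main}). This factor is bounded, linear or exponential in $T$ according as $\tau$ is below, at or above $(1+\sqrt q)/(1-\sqrt q)$. It is at most $1/(1-\tau)$ if $\tau<1$.
(ii) We prove that $\rho_T(\tau,q)$ is exactly the worst-case gap when the dimensions and the number of actuators are unrestricted (Theorem~\ref{thm_gap}).
(iii) With $q$ and $T$ unrestricted, we prove that any constant factor below $1/(1-\tau)$ is NP-hard to achieve for $\tau<1$, as is any constant factor for $\tau=1$. This holds even for time-invariant systems with single-input actuators (Theorem~\ref{thm_hard}).
(iv) We extend the sharp gap $1/(1-\tau)$, $\tau<1$, to several actuators per step (Theorem~\ref{thm_multi}).

Some ingredients are borrowed. The relaxation is that of \cite{jiao}. The averaged Riccati recursion is the control form of the one in \cite{gupta}. Our switching rule is a covariance version of the minimum rule for Lyapunov--Metzler inequalities \cite{geromel} and of rollout \cite{bertsekas}. For single-input actuators, our reweighting of the relaxed solution is the determinant reweighting used in experimental design \cite{nst,dlm}.

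Section~\ref{sec_prob} states the problem and its relaxation. Section~\ref{sec_main} presents the algorithm, its guarantee and the matching lower bounds. Section~\ref{sec_disc} treats multiple actuators and actuation costs. Section~\ref{sec_ex} shows by an example that the tracking algorithm of \cite{jiao} has no constant-factor guarantee even for small $\tau$. Section~\ref{sec_conc} concludes.

\emph{\textbf{Notation:}} We write $\preceq$ for the positive semidefinite order, $\lambda_{\max}$ for the largest eigenvalue, $\otimes$ for the Kronecker product and $e_i$ for a standard basis vector. We put $\mathsf N=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. All projections are orthogonal.

\section{Problem Formulation}\label{sec_prob}

A schedule is a map $\sigma:\{0,\dots,T-1\}\to\mathsf N$, fixed in advance. It defines the system
\[
x_{t+1}=A_tx_t+B_t(\sigma(t))u_t+w_t ,\qquad x_t\in\R^n .
\]
The vectors $x_0\sim\mathcal N(0,W_{-1})$ and $w_t\sim\mathcal N(0,W_t)$ are independent, and their covariances may be singular. The controller observes the state and minimizes
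\[
\mathbb E\Big[x_T\T Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t\T Q_tx_t+u_t\T R_t(\sigma(t))u_t\big)\Big],
\qquad Q_t\succ0,\quad R_t(j)\succ0 .
\]
Actuator $j$ is \emph{single-input} if $B_t(j)$ has one column. Put $V_t(j)=B_t(j)R_t(j)^{-1}B_t(j)\T$, and for $M\succ0$ define
\[
g_t(j,M)=\big(M^{-1}+V_t(j)\big)^{-1},\qquad h_t(M)=A_t\T MA_t+Q_t .
\]
Both maps are increasing in $M$. By linear-quadratic theory \cite{bertsekas}, the least cost under $\sigma$ is
\[
J(\sigma)=\sum_{t=0}^T\tr\big(K_t(\sigma)W_{t-1}\big),\qquad
K_T(\sigma)=Q_T,\quad K_t(\sigma)=h_t\big(g_t(\sigma(t),K_{t+1}(\sigma))\big).
\]

\begin{problem}[Scheduling]\label{prob1}
Find a schedule attaining $J^*=\min_\sigma J(\sigma)$.
\end{problem}

A \emph{fractional schedule} $\theta$ assigns a probability vector $(\theta_t^j)_{j\in\mathsf N}$ to each time. Put $V_t(\theta)=\sum_j\theta_t^jV_t(j)$, $K_T(\theta)=Q_T$ and
\[
K_{t|t+1}(\theta)=\big(K_{t+1}(\theta)^{-1}+V_t(\theta)\big)^{-1},\qquad
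K_t(\theta)=h_t\big(K_{t|t+1}(\theta)\big).
\]
Let $J(\theta)=\sum_{t=0}^T\tr(K_t(\theta)W_{t-1})$. Increasing any of the matrices $V_t(\theta)$ cannot increase this cost.

\begin{problem}[Relaxation]\label{prob2}
Find a fractional schedule attaining $J^o=\min_\theta J(\theta)$.
\end{problem}

Clearly $J^o\le J^*$. Up to an additive constant in the objective, Problem~\ref{prob2} is the semidefinite program \cite[Problem 4]{jiao}. We will use the convexity of $J(\theta)$. To see it, write $P_t(\theta)=K_t(\theta)^{-1}$. The Woodbury identity gives
\[
P_t(\theta)=Q_t^{-1}-Q_t^{-1}A_t\T\big(P_{t+1}(\theta)+V_t(\theta)+A_tQ_t^{-1}A_t\T\big)^{-1}A_tQ_t^{-1}.
\]
Matrix inversion is convex and decreasing. Hence $P_t(\theta)$ is concave by backward induction, and $K_t(\theta)$ is convex.

We now introduce the two parameters. Given $\theta$, let
\[
\ell_t(j)=\lambda_{\max}\big(K_{t+1}(\theta)V_t(j)\big).
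\]
For a single input this is $B_t(j)\T K_{t+1}(\theta)B_t(j)/R_t(j)$, the cost-to-go of the displacement caused by a unit input divided by the price of that input. The \emph{load} of $\theta$ is $\max_t\sum_j\theta_t^j\ell_t(j)$. For $\tau>0$ and $q\in(0,1)$, we call $\theta$ \emph{$(\tau,q)$-admissible} if
\begin{equation}\label{eq_adm}
\sum_{j}\theta_t^j\ell_t(j)\le\tau,\qquad Q_t\succeq qK_t(\theta),\qquad t=0,\dots,T-1 .
\end{equation}
Since $Q_t\succ0$, every $\theta$ is admissible for some pair, which is found by eigenvalue computations. Neither parameter depends on the choice of state coordinates.

\section{Actuator Scheduling with Tight Suboptimality Guarantees}\label{sec_main}

Our bound is generated by a scalar recursion. For $c>0$ let
\begin{equation}\label{eq_F}
F(c)=\frac{(1+c+\tau c)^2}{4(1+\tau c)}=c+\frac{\big(1-(1-\tau)c\big)^2}{4(1+\tau c)} ,
\end{equation}
and define $\rho_l=\rho_l(\tau,q)$ by
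\begin{equation}\label{eq_rho}
\rho_0=1,\qquad \rho_{l+1}=q+(1-q)F(\rho_l).
\end{equation}
Since $F(c)\ge c$, we have $\rho_l\ge1$ for all $l$.

\subsection{Scheduling Algorithm}

Algorithm~\ref{alg} makes two passes. The backward pass shifts weight towards actuators with large $\ell_t(j)$ and computes matrices $M_t$ that serve as a cost-to-go. The forward pass propagates a state covariance $X_t$ and picks the actuator that is best for this covariance. Given the $V_t(j)$ and $\ell_t(j)$, the algorithm takes $O(TNn^3)$ arithmetic operations.

\begin{algorithm}[ht]
\caption{Two-Pass Rounding}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input} $\tau$, $q$ and a $(\tau,q)$-admissible $\theta$
\State $M_T\gets Q_T$, \ $X_0\gets W_{-1}$
\For{$t=T-1,\dots,0$}
\State $\pi_t^j\gets\theta_t^j\big(1+\rho_{T-t-1}\ell_t(j)\big)\big/\sum_i\theta_t^i\big(1+\rho_{T-t-1}\ell_t(i)\big)$, \ $j\in\mathsf N$
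\State $M_t\gets h_t\big(\sum_j\pi_t^j\,g_t(j,M_{t+1})\big)$
\EndFor
\For{$t=0,\dots,T-1$}
\State $\sigma(t)\gets\arg\min_j\tr\big(g_t(j,M_{t+1})A_tX_tA_t\T\big)$\label{line_choice}
\State $C_t\gets M_{t+1}^{-1}g_t(\sigma(t),M_{t+1})A_t$, \ $X_{t+1}\gets C_tX_tC_t\T+W_t$
\EndFor
\State \textbf{Output} $\sigma$
\end{algorithmic}
\end{algorithm}

\subsection{Dynamic Programming and the Multiplicative Bound}

We analyze the forward pass first.

\begin{lem}\label{lem_forward}
Suppose that $M_T\succeq Q_T$ and $M_t\succeq h_t\big(\sum_j\pi_t^jg_t(j,M_{t+1})\big)$ for $t<T$, where the $\pi_t$ are probability vectors. Then the forward pass returns a schedule with
$J(\sigma)\le\sum_{t=0}^T\tr(M_tW_{t-1})$.
\end{lem}

\begin{proof}
Write $B=B_t(\sigma(t))$ and $R=R_t(\sigma(t))$. Apply the feedback $u_t=\mathcal L_tx_t$ with
$\mathcal L_t=-(B\T M_{t+1}B+R)^{-1}B\T M_{t+1}A_t$. The Woodbury identity and completion of squares give
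\[
A_t+B\mathcal L_t=C_t,\qquad
Q_t+\mathcal L_t\T R\mathcal L_t+C_t\T M_{t+1}C_t=h_t\big(g_t(\sigma(t),M_{t+1})\big).
\]
Thus $X_t$ is the covariance of $x_t$. If $s_t$ is the expected stage cost, then
\begin{equation}\label{eq_tele}
s_t+\tr(M_{t+1}X_{t+1})-\tr(M_{t+1}W_t)
=\tr\big(h_t(g_t(\sigma(t),M_{t+1}))X_t\big)\le\tr(M_tX_t).
\end{equation}
The inequality holds because the minimum in line~\ref{line_choice} is at most the $\pi_t$-average. Sum \eqref{eq_tele} over $t$ and use $M_T\succeq Q_T$. This bounds the cost of our feedback by $\sum_t\tr(M_tW_{t-1})$, and the optimal feedback for $\sigma$ costs no more.
\end{proof}

The next lemma compares one averaged Riccati step with one relaxed step.

\begin{lem}\label{lem_step}
Let $K\succ0$, $V_j\succeq0$ and $\ell_j\ge\lambda_{\max}(KV_j)$. Let $(\theta_j)$ be a probability vector with $\sum_j\theta_j\ell_j\le\tau$. For $c>0$, let $\pi$ be the probability vector proportional to $\theta_j(1+c\ell_j)$. Then
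\[
\sum_j\pi_j\big((cK)^{-1}+V_j\big)^{-1}\preceq F(c)\Big(K^{-1}+\sum_j\theta_jV_j\Big)^{-1}.
\]
\end{lem}

\begin{proof}
After a congruence we may assume $K=I$. Since $V_j\preceq\ell_jI$,
\[
(c^{-1}I+V_j)^{-1}=cI-c^2V_j(I+cV_j)^{-1}\preceq cI-\frac{c^2V_j}{1+c\ell_j}.
\]
Put $V=\sum_j\theta_jV_j$ and $s=\tau+1/c$. The normalizing constant of $\pi$ is at most $1+c\tau=cs$. Hence the left side of the claim is at most $c(I-V/s)$. Every eigenvalue $x$ of $V$ satisfies $(1+x)(s-x)\le(1+s)^2/4$, as in the usual proof of the Kantorovich inequality. Therefore
\[
c(I-V/s)\preceq\frac{c(1+s)^2}{4s}(I+V)^{-1}=F(c)(I+V)^{-1}.\qedhere
\]
\end{proof}

We can now state the main result.

\begin{thm}\label{thm_main}
Let $\theta$ be $(\tau,q)$-admissible, and let $\sigma$ be the output of Algorithm~\ref{alg}. Then
\[
J(\sigma)\le\sum_{t=0}^T\tr(M_tW_{t-1})
\le\sum_{t=0}^T\rho_{T-t}\tr\big(K_t(\theta)W_{t-1}\big)\le\rho_TJ(\theta).
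\]
In particular, if $\theta$ solves Problem~\ref{prob2}, then
\[
J(\sigma)\le\rho_T(\tau,q)\,J^o\le\rho_T(\tau,q)\,J^* .
\]
\end{thm}

\begin{proof}
The first inequality is Lemma~\ref{lem_forward}. For the second, we show $M_t\preceq\rho_{T-t}K_t(\theta)$ by backward induction. Equality holds at $t=T$. Suppose that $M_{t+1}\preceq cK_{t+1}(\theta)$ with $c=\rho_{T-t-1}$. By monotonicity and Lemma~\ref{lem_step},
\[
M_t\preceq Q_t+F(c)A_t\T K_{t|t+1}(\theta)A_t=F(c)K_t(\theta)-\big(F(c)-1\big)Q_t .
\]
Since $F(c)\ge1$ and $Q_t\succeq qK_t(\theta)$, the right side is at most $\big(q+(1-q)F(c)\big)K_t(\theta)=\rho_{T-t}K_t(\theta)$.

Finally, $F$ is increasing, because
\[
\frac{F'(c)}{F(c)}=\frac{2(1+\tau)}{1+(1+\tau)c}-\frac{\tau}{1+\tau c}>0 .
\]
As $\rho_1\ge\rho_0$, the sequence $\rho_l$ is nondecreasing. This gives the last inequality.
\end{proof}

The dependence on the horizon changes at an explicit threshold.

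\begin{prop}\label{prop_growth}
Fix $\tau>0$ and $q\in(0,1)$. Put $\tau_c=(1+\sqrt q)/(1-\sqrt q)$ and $\mu=(1-q)(1+\tau)^2/(4\tau)$.
\begin{enumerate}
\item[(a)] If $\tau<1$, then $\rho_T\le1/(1-\tau)$ for all $T$.
\item[(b)] If $\tau<\tau_c$, then $\rho_T$ increases to
\[
\rho_\infty=\frac{1+3q}{(1-\tau)(1+q)+2\sqrt{q\tau+q^2(1+\tau+\tau^2)}} .
\]
\item[(c)] If $\tau=\tau_c$, then $\rho_T=\Theta(T)$. If $\tau>\tau_c$, then $\mu>1$ and $\rho_T=\Theta(\mu^T)$.
\end{enumerate}
\end{prop}

\begin{proof}
The map $\Phi(c)=q+(1-q)F(c)$ is increasing. If $\tau<1$, then $c=1/(1-\tau)$ satisfies $F(c)=c$ by \eqref{eq_F}. Thus $\Phi(c)\le c$, and (a) follows by induction.

For $0<c<1$ we have $\Phi(c)\ge q+(1-q)c>c$. Hence $\rho_T$ increases to the smallest positive fixed point of $\Phi$, if there is one. With $y=1/c$, the equation $\Phi(c)=c$ becomes
\[
(1+3q)y^2-2(1-\tau)(1+q)y+(1-\tau)^2-q(1+\tau)^2=0 .
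\]
Its larger root is
\[
y_+=\frac{(1-\tau)(1+q)+2\sqrt{q\tau+q^2(1+\tau+\tau^2)}}{1+3q}.
\]
This is positive if $\tau\le1$. It is also positive if $1<\tau<\tau_c$, because the constant term of the quadratic is then negative. This proves (b).

For (c), note that $\tau_c>1$, that $\mu$ increases with $\tau$ for $\tau>1$, and that $\mu=1$ at $\tau_c$. The identity
\[
F(c)=\frac{(1+\tau)^2}{4\tau}\,c+\frac{\tau^2-1+(1+\tau c)^{-1}}{4\tau^2}
\]
gives $\mu c+q\le\Phi(c)\le\mu c+1$ for $\tau\ge1$. Iterating these inequalities proves (c).
\end{proof}

\begin{remark}\label{rem_bits}
The factor $\rho_T$ is known before rounding. It has no separate dependence on $n$, $N$ or the noise, and the plant may be unstable. For example, $\tau=1$ and $q=1/4$ give $\rho_\infty=\sqrt7/2<1.33$. If $\theta$ is binary, then $\pi=\theta$ and $M_t=K_t(\theta)$, so nothing is lost.

If $\tau<1$, Lemma~\ref{lem_step} with $c=1/(1-\tau)$ shows that $M_t=K_t(\theta)/(1-\tau)$ satisfies the hypothesis of Lemma~\ref{lem_forward}. The forward pass alone then achieves the factor $1/(1-\tau)$. For rational data, $\theta$ and $\tau$, this variant is polynomial in the bit model. Indeed, each $K_t(\theta)$ comes from a rational quadratic minimization of polynomial size, and each $X_t$ is a sum of $O(T)$ products of $O(T)$ matrices of polynomial bit length.
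\end{remark}

\subsection{Exactness of the Bound}

We construct instances on which \emph{every} schedule loses almost the factor $\rho_T$. The first lemma provides a plant for which the uniform fractional schedule $\bar\theta_t^j=1/N$ is optimal.

\begin{lem}\label{lem_plant}
Given matrices $V_t(j)\succeq0$, put $P_T=I$ and $P_t=P_{t+1}+V_t(\bar\theta)$. Suppose that $f$ is an eigenvector of $P_0$ and that, for each $t$, $f\T V_t(j)f$ does not depend on $j$. For $q\in(0,1)$ set
\begin{equation}\label{eq_plant}
A_t=\sqrt{1-q}\,I,\quad Q_t=qP_t^{-1},\quad W_t=0\quad(0\le t<T),\qquad Q_T=I,\quad W_{-1}=ff\T .
\end{equation}
Then $K_t(\bar\theta)=P_t^{-1}$, and $\bar\theta$ solves Problem~\ref{prob2}.
\end{lem}

\begin{proof}
Backward induction gives $K_{t|t+1}(\bar\theta)=K_t(\bar\theta)=P_t^{-1}$. Let a dot denote the derivative at $\bar\theta$ towards another fractional schedule. Differentiating
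$P_t(\theta)^{-1}=Q_t+(1-q)\big(P_{t+1}(\theta)+V_t(\theta)\big)^{-1}$ gives
\[
\dot P_t=(1-q)\big(\dot P_{t+1}+\dot V_t\big),\qquad\dot P_T=0 .
\]
By hypothesis $f\T\dot V_tf=0$, so $f\T\dot P_0f=0$. As $f$ is an eigenvector of $P_0$, we get $\dot J=-f\T P_0^{-1}\dot P_0P_0^{-1}f=0$. The claim follows from convexity.
\end{proof}

Fix integers $m\ge2$ and $L\ge1$, and numbers $p_1,\dots,p_L\in\{1/m,2/m,\dots,1\}$. The state space is $(\R^m)^{\otimes L}$, so $n=m^L$, and $f$ is its all-ones vector. Let $E$ be the $m\times m$ matrix with all entries $1/m$. Put
\[
\Pi_l=E^{\otimes l}\otimes I^{\otimes(L-l)},\qquad
\kappa_l=\prod_{i=1}^l(1+\tau p_i),\qquad l=0,\dots,L .
\]
The projections $\Pi_l$ decrease from $\Pi_0=I$ to $\Pi_L=ff\T/n$. Call a projection $G$ a \emph{level-$l$ projection} if
\[
G\preceq\Pi_{l-1},\qquad\Pi_lG\Pi_l=p_l\Pi_l .
\]
After compression by $\Pi_l$, all such projections have the same effect on the cost-to-go.

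\begin{lem}\label{lem_level}
Let $G$ be a level-$l$ projection, and let $K\succ0$ satisfy $\Pi_{l-1}K\Pi_{l-1}=(c/\kappa_{l-1})\Pi_{l-1}$. Then
\[
\Pi_l\big(K^{-1}+\tau\kappa_{l-1}G\big)^{-1}\Pi_l=\frac{\psi(c,p_l)}{\kappa_l}\Pi_l,
\qquad
\psi(c,p)=c(1+\tau p)\Big(1-\frac{p\tau c}{1+\tau c}\Big).
\]
\end{lem}

\begin{proof}
Put $a=c/\kappa_{l-1}$ and $w=\tau\kappa_{l-1}$, and write $G=UU\T$ with $U\T U=I$. Since $\Pi_{l-1}U=U$, we have $U\T KU=aI$ and $\Pi_{l-1}KU=aU$. By the Woodbury identity,
\[
\Pi_{l-1}(K^{-1}+wG)^{-1}\Pi_{l-1}=a\Pi_{l-1}-\frac{a^2w}{1+aw}G .
\]
Multiply on both sides by $\Pi_l$, and use $aw=\tau c$ and $\kappa_l=(1+\tau p_l)\kappa_{l-1}$.
\end{proof}

\begin{thm}\label{thm_gap}
Fix $T\ge1$, $\tau>0$ and $q\in(0,1)$. Consider all instances of horizon $T$, with any dimensions and any number of actuators, for which $J^o>0$ and Problem~\ref{prob2} has a $(\tau,q)$-admissible solution. Over these instances,
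\[
\sup\,\frac{J^*}{J^o}=\rho_T(\tau,q).
\]
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm_main}. For the lower bound take $L=T$ and $N=m$. Let $D_l(j)$ project $\R^m$ onto the $mp_l$ cyclically consecutive coordinates that start at $j$. Set
\[
V_{T-l}(j)=\tau\kappa_{l-1}G_l(j),\qquad G_l(j)=E^{\otimes(l-1)}\otimes D_l(j)\otimes I^{\otimes(L-l)} .
\]
Since $ED_l(j)E=p_lE$, each $G_l(j)$ is a level-$l$ projection. Their average over $j$ is $p_l\Pi_{l-1}$. Hence
\begin{equation}\label{eq_P}
P_{T-l}=I+\sum_{i=1}^l(\kappa_i-\kappa_{i-1})\Pi_{i-1},\qquad P_{T-l}\Pi_l=\kappa_l\Pi_l .
\end{equation}
In particular $P_0f=\kappa_Lf$. Also $f\T G_l(j)f=p_ln$ for all $j$. Choose the plant \eqref{eq_plant}. By Lemma~\ref{lem_plant}, $\bar\theta$ is optimal, $J^o=n/\kappa_L$, and $Q_t=qK_t(\bar\theta)$ for $t<T$. By \eqref{eq_P}, $K_{T-l+1}(\bar\theta)V_{T-l}(j)=\tau G_l(j)$. So every $\ell_t(j)$ equals $\tau$, and $\bar\theta$ is $(\tau,q)$-admissible.

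For any schedule $\sigma$, Lemma~\ref{lem_level} and \eqref{eq_P} give, by induction on $l$,
\[
\Pi_lK_{T-l}(\sigma)\Pi_l=\frac{c_l}{\kappa_l}\Pi_l,\qquad
c_0=1,\quad c_l=q+(1-q)\psi(c_{l-1},p_l).
\]
Thus every schedule costs exactly $c_TJ^o$.

It remains to choose the $p_l$. With $s=\tau+1/c$ we have $\psi(c,p)=c(1+\tau p)(s-\tau p)/s$. This equals $F(c)$ at $p=(s-1)/(2\tau)$. For $c=\rho_{l-1}$ we have $c\ge1$ and $(1-\tau)c\le1$, the latter by Proposition~\ref{prop_growth}(a) when $\tau<1$. So this value of $p$ lies in $[0,1/2]$. Let $m\to\infty$ and let each $p_l$ tend to this value. By continuity, $c_T\to\rho_T$.
\end{proof}

These actuators have many inputs. If the horizon may be long and $q$ small, single inputs suffice to approach $1/(1-\tau)$. Below we read $1/(1-\tau)$ as $\infty$ when $\tau=1$.

\begin{lem}\label{lem_single}
Let $\tau\in(0,1]$ and $1\le\alpha<1/(1-\tau)$. There is an instance as in Lemma~\ref{lem_plant}, with rational data and single-input actuators, such that $\bar\theta$ has load at most $\tau$, all $f\T V_t(j)f$ are positive, and $J^*>\alpha J^o$.
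\end{lem}

\begin{proof}
After decreasing $\tau$ slightly we may assume that it is rational. Take all $p_l$ equal to $p=1/m$. In the preceding construction, replace the step of level $l$ by $m^{L-l}$ consecutive steps, one for each standard basis vector $v$ of $(\R^m)^{\otimes(L-l)}$. That step offers the rank-one matrices
\[
\tau\kappa_{l-1}\,E^{\otimes(l-1)}\otimes e_je_j\T\otimes vv\T,\qquad j=1,\dots,m .
\]
Each comes from a $0/1$ column $B$ and a rational weight $R$. Its quadratic form at $f$ is positive and independent of $j$.

The averages of these matrices over $j$ sum to $\tau p\kappa_{l-1}\Pi_{l-1}$ over the level. So at the boundaries between levels, $P_t$ takes the values in \eqref{eq_P}. Within a level it increases backward in time, which gives $\ell_t(j)\le\tau$. Lemma~\ref{lem_plant} applies, and $J^o=n/\kappa_L$ for every $q$.

The Riccati recursion for \eqref{eq_plant} extends continuously to $q=0$. There it reads
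$K_t(\sigma)^{-1}=K_{t+1}(\sigma)^{-1}+V_t(\sigma(t))$.
For any choices $j(v)$, the steps of level $l$ together add $\tau\kappa_{l-1}G$, where
\[
G=E^{\otimes(l-1)}\otimes\sum_ve_{j(v)}e_{j(v)}\T\otimes vv\T
\]
is a level-$l$ projection. By Lemma~\ref{lem_level}, at $q=0$ every schedule costs $c_Ln/\kappa_L$, where $c_0=1$ and $c_l=\psi(c_{l-1},p)$. Now
\[
\frac{\psi(c,p)}{c}=1+\frac{\tau p\,\big(1-c(1-\tau+\tau p)\big)}{1+\tau c}.
\]
Choose $m$ so that $\alpha(1-\tau+\tau p)<1$. For $0<c\le\alpha$ this ratio is at least a constant greater than one. Hence $c_L>\alpha$ for some $L$. There are finitely many schedules, so $J^*>\alpha J^o$ for all small $q>0$. Choose such a $q$ with $\sqrt{1-q}$ rational.
\end{proof}

\subsection{Computational Hardness}

Theorem~\ref{thm_gap} limits what can be certified against $J^o$. We now show that the factor $1/(1-\tau)$ of Remark~\ref{rem_bits} also cannot be improved against $J^*$.

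\begin{thm}\label{thm_hard}
Fix $\tau\in(0,1]$ and $1\le\alpha<1/(1-\tau)$. Suppose that the input is a rational instance together with a solution of Problem~\ref{prob2} whose load is at most $\tau$. It is NP-hard to find a schedule with $J(\sigma)\le\alpha J^*$. This holds even if $A_t$, $B_t(j)$, $Q_t$ and $R_t(j)$ do not depend on $t$ and all actuators are single-input.
\end{thm}

\begin{proof}
Fix a rational $\alpha'$ with $\alpha<\alpha'<1/(1-\tau)$. Call the instance of Lemma~\ref{lem_single} for $\alpha'$ the \emph{base instance}. Its size is a constant. Let $T_0$ be its horizon and $J^o$ its relaxed value. Write $V_t=V_t(\bar\theta)$, $\beta=\sqrt{1-q}$ and $P_0f=\kappa f$. The only noise is an initial state along $f$, so all costs are those of the deterministic problem started at $f$.

We will add actuators that close the gap of the base instance, and make them usable only if a given NP-complete question has a positive answer. Until Step 5, the number of actuators may vary with time.

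\emph{Step 1: shortcuts.} At each time $t<T_0$ add a \emph{shortcut} actuator with column $b_t=V_tf$ and weight $r_t=f\T V_tf>0$. We need three facts.

First, $b_tb_t\T/r_t\preceq V_t$, by the Cauchy--Schwarz inequality.

Second, the shortcuts attain the cost $J^o$ with inputs $|u_t|\le1$. Indeed, $u_t=-\beta^{t+1}/\kappa$ produces $x_t=\beta^tP_tf/\kappa$, with stage cost
\[
\kappa^{-2}\big(\beta^{2t}f\T P_tf-\beta^{2t+2}f\T P_{t+1}f\big).
\]
Together with the terminal cost, these terms sum to $\kappa^{-2}f\T P_0f=J^o$.

Third, there is an integer $\Lambda$ such that every schedule costs more than $\alpha'J^o$ when the shortcut weights are raised to $r_t+\Lambda$. Indeed, $b_tb_t\T/(r_t+\Lambda)\to0$ as $\Lambda\to\infty$, a zero actuator is no better than an original one, and there are finitely many schedules.

\emph{Step 2: the reduction.} The problem \textsc{Partition} asks whether given positive integers $a_1,\dots,a_k$ admit signs $s_i\in\{\pm1\}$ with $\sum_is_ia_i=0$. It is NP-complete \cite{karp}. Let $e_0,\dots,e_k$ be the standard basis of $\R^{k+1}$, and put $d=e_1+\dots+e_k$.

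Append to the state $T_0$ registers $z^0,\dots,z^{T_0-1}\in\R^{k+1}$. They start at zero and have identity dynamics. The shortcut at time $t$ now also adds $u_td$ to $z^t$.

Extend the horizon to $T=(k+1)T_0$, with one new step for each pair $(t,i)$, $0\le t<T_0$, $1\le i\le k$. This step offers an idle actuator with $B=0$, and two actuators that act on $z^t$ through the columns $e_i\pm a_ie_0$. All three have input weight $\eta>0$. From time $T_0$ on, the original state has dynamics matrix $0$ and weight $I$, so its terminal cost is charged exactly once. The registers have weight $\eta I$ before time $T$, and weight $\Lambda(1+\sum_ia_i^2)I$ at time $T$.

\emph{Step 3: the relaxed solution.} Let $\theta$ be uniform on the original actuators before $T_0$, and idle afterwards. The matrices $K_t(\theta)$ are block diagonal, and for $t\le T_0$ their first block is $P_t^{-1}$. So $\theta$ has cost $J^o$ and load at most $\tau$.

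Let $\theta'$ be any fractional schedule. Then $J(\theta')$ is the optimal control cost when all actuators are available, with their columns scaled by $(\theta_t'^{\,j})^{1/2}$. Deleting the register costs and the costs of the new inputs cannot increase this value. What remains is the base instance with shortcuts. By the first fact, the weight on each shortcut can be spread uniformly over the original actuators without raising the cost. Hence $J(\theta')\ge J^o$, and $\theta$ is optimal.

\emph{Step 4: the two cases.} Suppose that suitable signs exist. Use all shortcuts with the inputs of Step 1. At step $(t,i)$ apply the input $-u_t$ through $e_i+s_ia_ie_0$. All registers end at zero, and the cost is at most
\[
J^o+\eta\,T_0\Big(k+T\big(k+(\textstyle\sum_ia_i)^2\big)\Big).
\]
Choose a rational $\eta$ of polynomial bit length for which this is at most $(\alpha'/\alpha)J^o$.

Suppose that no suitable signs exist, and fix any schedule and inputs. Let $u_t$ be the shortcut input at time $t$, with $u_t=0$ if the shortcut is unused. Let $s_i$ be the sign used at step $(t,i)$, chosen arbitrarily if that step is idle. The vector $\nu=e_0-\sum_is_ia_ie_i$ is orthogonal to all $e_i+s_ia_ie_0$, and $|\nu\T d|=|\sum_is_ia_i|\ge1$. So the final register satisfies
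\[
\|z^t\|^2\ge\frac{(\nu\T z^t)^2}{\|\nu\|^2}\ge\frac{u_t^2}{1+\sum_ia_i^2}.
\]
The terminal register cost is therefore at least $\Lambda\sum_tu_t^2$. By the third fact, $J^*>\alpha'J^o$.

An $\alpha$-approximate schedule thus costs at most $\alpha'J^o$ exactly when the signs exist. Its cost can be evaluated in polynomial time.

\emph{Step 5: time invariance.} Take $T+1$ copies of the state space, numbered $0,\dots,T$, and place the initial state in copy $0$. Let $A$ map copy $t$ to copy $t+1$ by $A_t$, and map copy $T$ to zero. Use $Q=\diag(Q_0,\dots,Q_T)$ at all times. For each pair $(t,j)$, provide a permanently available actuator that acts on copy $t+1$ through $B_t(j)$, with weight $R_t(j)$.

For any fractional schedule the Riccati matrices are block diagonal. Block $t$ of $K_t$ follows the previous recursion, driven by the weights given at time $t$ to the actuators $(t,j)$. Weight given to other actuators at that time has no effect on the cost, and by monotonicity it can be reassigned without loss. So $J^*$, the relaxed value and the load of $\theta$ are unchanged.
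\end{proof}

\section{Discussion of Multiple Actuators and Actuation Costs}\label{sec_disc}

Both extensions below are proposed in \cite{jiao} without a suboptimality bound.

\subsection{Multiple Actuators}

Let a set $S$ of $N_t$ distinct actuators be active at time $t$, so that $\sum_{j\in S}V_t(j)$ replaces $V_t(\sigma(t))$. Fractional schedules now satisfy $\theta_t\in[0,1]^N$ and $\sum_j\theta_t^j=N_t$. The load is $\max_tN_t^{-1}\sum_j\theta_t^j\ell_t(j)$, and admissibility is defined with this load. The following lemma avoids a search over all sets.

\begin{lem}\label{lem_select}
Let $P\succ0$, $X\succeq0$, $V_j\succeq0$ and $\ell_j\ge\lambda_{\max}(P^{-1}V_j)$. Suppose that $y\in[0,1)^N$ and $\sum_jy_j(1+\ell_j)\le k$ for an integer $k$. With polynomially many arithmetic operations one can find a set $S$ with $|S|\le k$ and
\[
\tr\Big(X\big(P+\textstyle\sum_{j\in S}V_j\big)^{-1}\Big)\le\tr\Big(X\big(P+\textstyle\sum_jy_jV_j\big)^{-1}\Big).
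\]
\end{lem}

\begin{proof}
If $y=0$, take $S=\emptyset$. Otherwise $k\ge1$. The piecewise linear function
$\varphi(\zeta)=\zeta+\sum_j(y_j-\zeta)_+(1+\ell_j)$
is less than one at $\max_jy_j$. Let $\zeta\ge0$ be the smallest number with $\varphi(\zeta)\le1$. Then $\zeta<\max_jy_j$, and either $\zeta=0$ or $\varphi(\zeta)=1$.

Put $z_j=\min\{y_j,\zeta\}$, $\delta_j=y_j-z_j$, $H=P+\sum_jz_jV_j$ and $\Delta=\sum_j\delta_jV_j$. Since $\lambda_{\max}(H^{-1}V_j)\le\ell_j$, we have, as in Lemma~\ref{lem_step},
\[
\big(H+(1-\zeta)V_j\big)^{-1}\preceq H^{-1}-\frac{1-\zeta}{1+\ell_j}H^{-1}V_jH^{-1}.
\]
The weights $\delta_j(1+\ell_j)/(1-\zeta)$ have a sum in $(0,1]$. Normalize them and average the left sides. The result is at most
\[
H^{-1}-H^{-1}\Delta H^{-1}\preceq(H+\Delta)^{-1}=\big(P+\textstyle\sum_jy_jV_j\big)^{-1}.
\]
So some $i$ with $\delta_i>0$ satisfies $\tr\big(X(H+(1-\zeta)V_i)^{-1}\big)\le\tr\big(X(H+\Delta)^{-1}\big)$. Select it. As $z_i=\zeta$,
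\[
H+(1-\zeta)V_i=(P+V_i)+\sum_{j\ne i}z_jV_j .
\]
If $\zeta=0$ we are done. Otherwise $\sum_{j\ne i}z_j(1+\ell_j)\le k-(1-\zeta)-\zeta=k-1$. Continue with $P+V_i$, the vector $(z_j)_{j\ne i}$ and the budget $k-1$. The same numbers $\ell_j$ remain valid.
\end{proof}

\begin{thm}\label{thm_multi}
For any budgets $N_t$, let $\theta$ be $(\tau,q)$-admissible. Given the $\ell_t(j)$, polynomially many arithmetic operations yield a schedule with
\[
J(\sigma)\le J(\theta)\sum_{i=0}^T\big((1-q)\tau\big)^i .
\]
For $\tau<1$ and each constant budget $N_t=k$, the supremum of $J^*/J^o$ over all instances with $J^o>0$ and a relaxed solution of load at most $\tau$ is exactly $1/(1-\tau)$.
\end{thm}

\begin{proof}
Let $c_0=1$ and $c_{l+1}=1+(1-q)\tau c_l$, so that $c_l\le c_{l+1}\le1+\tau c_l$. Run the forward pass with $M_t=c_{T-t}K_t(\theta)$, choosing the active set as follows. At time $t$ put $c=c_{T-t-1}$, and apply Lemma~\ref{lem_select} with
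\[
P=M_{t+1}^{-1},\quad X=A_tX_tA_t\T,\quad\ell_j=c\,\ell_t(j),\quad y_j=\frac{\theta_t^j}{1+\tau c},\quad k=N_t .
\]
The load condition gives $\sum_jy_j(1+\ell_j)\le N_t$. Enlarge the resulting set to size $N_t$ if necessary. Since $c\le1+\tau c$,
\[
h_t\Big(\big(P+\textstyle\sum_jy_jV_t(j)\big)^{-1}\Big)\preceq h_t\big((1+\tau c)K_{t|t+1}(\theta)\big)
\preceq\big(q+(1-q)(1+\tau c)\big)K_t(\theta)=M_t .
\]
Thus \eqref{eq_tele} holds for the selected set, and summation gives $J(\sigma)\le c_TJ(\theta)$. For $\tau<1$ we have $c_T\le1/(1-\tau)$.

For the lower bound, repeat Lemma~\ref{lem_single} with $m>k$ and $\bar\theta_t^j=p=k/m$. The proof of Lemma~\ref{lem_plant} is unchanged. Any choice of $k$ distinct actuators at each step of level $l$ gives a level-$l$ projection with $p_l=k/m$. So the rest of the proof of Lemma~\ref{lem_single} applies for large $m$.
\end{proof}

\subsection{Actuation Costs}

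Return to $N_t=1$, and let the use of actuator $j$ at time $t$ cost $\gamma_t(j)\ge0$. Here we need a bound on each $\ell_t(j)$ in the support of $\theta_t$, and not only on their average.

\begin{prop}
Let $\theta$ be $(\tau,q)$-admissible, with $\ell_t(j)\le\tau$ whenever $\theta_t^j>0$. Run Algorithm~\ref{alg} with $\pi=\theta$, and add $\gamma_t(j)$ to the expression minimized in line~\ref{line_choice}. Then
\[
J(\sigma)+\sum_t\gamma_t(\sigma(t))\le\rho_TJ(\theta)+\sum_{t,j}\theta_t^j\gamma_t(j).
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem_step} on the support of $\theta_t$ with all $\ell_j=\tau$. This gives $\pi_t=\theta_t$, so $M_t\preceq\rho_{T-t}K_t(\theta)$ as in Theorem~\ref{thm_main}. The inequality \eqref{eq_tele} now holds with $\gamma_t(\sigma(t))$ added on the left and $\sum_j\theta_t^j\gamma_t(j)$ added on the right. Sum over $t$.
\end{proof}

\section{Example}\label{sec_ex}

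The tracking algorithm of \cite{jiao} runs backward in time. At time $t$ it selects the $j$ that minimizes $\|K_{t|t+1}(\theta)-g_t(j,K_{t+1}(\sigma))\|_F$, where $\theta$ solves Problem~\ref{prob2}. We show that a sharper analysis of this rule could not give Theorem~\ref{thm_main}.

Fix $\tau\in(0,1)$ and choose $v>0$ with $2(v+\sqrt v)\le\tau$. For $\varepsilon>0$ take $n=2$ and, at all times,
\begin{gather*}
A_t=I,\qquad Q_t=\diag(1,\varepsilon),\qquad W_t=\diag(1,1/\varepsilon),\\
V_t(1)=\diag(2v,0),\qquad V_t(2)=\diag(0,2v/\varepsilon),\qquad V_t(3)=\diag(v,0).
\end{gather*}
For $y\in[0,\infty)^T$ let $k_T=1$, $k_t=1+(k_{t+1}^{-1}+y_t)^{-1}$ and $\mathcal J(y)=\sum_{t=0}^Tk_t$. Then
\[
J(\theta)=\mathcal J(2v\theta^1+v\theta^3)+\mathcal J(2v\theta^2).
\]
The function $\mathcal J$ is strictly decreasing in each coordinate. It is also strictly convex: along a segment all $k_t$ are convex, and $k_t$ is strictly convex at the last time at which $y_t$ varies. Hence the unique relaxed solution is $\theta_t=(1/2,1/2,0)$.

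For $y_t\equiv v$, induction gives $k_t\le1+1/\sqrt v$. So the load is at most $2v(1+1/\sqrt v)\le\tau$, and Algorithm~\ref{alg} returns a schedule of cost at most
\[
\frac{2(1+1/\sqrt v)}{1-\tau}\,(T+1).
\]

Now suppose that the tracking rule has selected actuator $3$ at all times after $t$. At time $t$, actuator $3$ matches the first diagonal entry of the reference exactly and misses the second by at most $\varepsilon T$. Actuators $1$ and $2$ miss the first entry by positive amounts that do not depend on $\varepsilon$. For each $T$ and all small $\varepsilon$, the rule therefore always selects actuator $3$. The second state is never controlled, and the cost is at least $(T+1)(T+2)/2$. The worst-case ratio of the tracking rule thus grows at least linearly in $T$, however small $\tau$ is.

\section{Conclusions}\label{sec_conc}

We have replaced the additive bound of \cite{jiao} by a computable multiplicative bound for a two-pass rounding algorithm. The factor $\rho_T(\tau,q)$ is the exact worst-case gap of the relaxation in unrestricted dimension. It is bounded in the horizon precisely when $\tau<(1+\sqrt q)/(1-\sqrt q)$. In terms of a load $\tau<1$ alone, $1/(1-\tau)$ is the best polynomial-time guarantee unless $\mathrm P=\mathrm{NP}$.

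Our extremal instances have large state dimension and noise only in the initial state, and the hardness proof lets $q$ be small. We have not determined the exact gap for fixed $n$, or the best polynomial-time factor for fixed $q$.

\end{document}
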